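\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coroll}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{On the number of exercise boundaries\\ of swing put options}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\footnotesize
We study a swing put with maturity $T$, refracting period $\delta$ and $n\ge2$ rights, all of which must be used, under a constant interest rate $r>0$. For constant volatility, De Angelis and Kitapbayev proved that the holder should wait exactly when the price lies between two boundaries. We show that this description holds in every local volatility model (with bounded, uniformly positive volatility and Lipschitz coefficients) if and only if $n=2$ or $T\le(n-1)\delta+\theta_n$, where $\theta_n\in(0,\delta)$ is explicit. For all other contracts the number of boundaries has no bound. Given two disjoint compact sets of prices above the strike, there are a smooth volatility and a date at which the holder must wait on the first set and exercise on the second. If $n\ge3$ and $T\ge n\delta$, the volatility can be taken to depend on time only. Below the strike there is always a single boundary.
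\end{quote}

\noindent\textbf{MSC2020 Classification:} 60G40, 60J60, 35R35, 91G20.

\noindent\textbf{Key words:} optimal multiple stopping, swing options, local volatility, free boundaries, disconnected continuation set.

\section{Introduction}

This paper determines how far the two-boundary description of swing put options extends beyond constant volatility. The contract has strike $K>0$, maturity $T$ and $n\ge2$ rights. Its value is
\begin{equation}\label{eq:V}
V^{(n)}(t,x):=\sup\EE_{t,x}\Big[\sum_{i=1}^ne^{-r(\tau_i-t)}(K-X_{\tau_i})^+\Big],
\end{equation}
where $r>0$ and the stopping times satisfy $t\le\tau_1$, $\tau_i+\delta\le\tau_{i+1}$ and $\tau_n\le T$. All rights must be used, so the first one expires at $T_n:=T-(n-1)\delta$. We call $T_n-t$ the \emph{slack} at time $t$.

When $X$ is a geometric Brownian motion, De Angelis and Kitapbayev \cite{DK} proved that the holder should keep the first right exactly while $b^{(n)}(t)<X_t<c^{(n)}(t)$, for two curves with $b^{(n)}<K<c^{(n)}$ before $T_n$. Above the upper curve a right is given up for nothing, in order to make the later rights available sooner. Their pricing formula and their integral equations rest on this geometry. Swing contracts are written on commodities whose volatility varies with the season (see \cite{ST}), so it matters whether the geometry comes from the contract or from the model. We therefore consider
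\begin{equation}\label{eq:X}
dX_t=rX_t\,dt+\sigma(t,X_t)X_t\,dB_t,
\end{equation}
where $\sigma$ is continuous, bounded and bounded away from zero, and $x\sigma(t,x)$ is Lipschitz in $x$.

The answer depends on the number of rights and on the slack. For $n\ge3$ set
\begin{equation}\label{eq:theta}
\theta_n:=\frac1r\ln\frac{1+q_n}{e^{-r\delta}+q_n},\qquad q_n:=\sum_{j=2}^{n-1}e^{-rj\delta}.
\end{equation}
In Theorem \ref{thm:two} we prove that there is always exactly one boundary below the strike. We also prove that there is at most one above it if $n=2$, or if $n\ge3$ and the slack is at most $\theta_n$.

Our main result, Theorem \ref{thm:local}, shows that nothing of this structure remains above the strike once the threshold is passed. Let $n\ge3$, fix a date with slack in $(\theta_n,\delta)$, and take any two disjoint compact subsets of $(K,\infty)$. Then for some smooth $\sigma$ the first set lies in the continuation set at that date and the second lies in the stopping set. In particular three rights suffice for arbitrarily many exercise boundaries. Theorem \ref{thm:time} shows that, if $n\ge3$ and $T\ge n\delta$, the same occurs at some date in a Black--Scholes model with a deterministic volatility $\sigma(t)$. Corollary \ref{cor:iff} gives the resulting classification of contracts.

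The difficulty on the positive side is that the proof in \cite{DK} starts from monotonicity of the stopping set in time, which is not available for \eqref{eq:X}. We argue instead with pairs of prices at which the decisions are in the wrong order. A path-crossing argument moves such a pair forward to the next exercise date, and then to the next, until no rights are left and a contradiction appears. The threshold $\theta_n$ is what this descent needs above the strike.

On the negative side the difficulty is to control the \emph{optimal} rule, which adapts to whatever volatility we choose. We concentrate the volatility in short periods, so that \eqref{eq:V} is approximated by a stopping problem with finitely many dates, and we design the latter. The resulting volatilities have tall, narrow peaks. We make no claim about volatilities close to a constant, and we do not study regularity or finiteness of the boundaries in Theorem \ref{thm:two}.

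Section \ref{sec:form} reviews earlier work and sets up the problem. Section \ref{sec:pos} treats the contracts with two boundaries and Section \ref{sec:neg} contains the examples. Three technical proofs are in the appendix.

\section{Setting and background material}\label{sec:form}

\subsection{An overview of related work}

Swing contracts with obligations are described in \cite{JRT}. The reduction of multiple stopping with a refracting period to a sequence of single stopping problems is due to Carmona and Touzi \cite{CT}, and perpetual problems for linear diffusions were studied in \cite{CD}. The work closest to ours is \cite{DK}. For rights that may be left unused, Ano recently obtained a single boundary on a finite horizon, in the Black--Scholes model \cite{An1} and, under a single-crossing condition, for time-homogeneous diffusions \cite{An2}.

Additional boundaries are known to arise when the discount rate is negative \cite{DPT}, and for American options with time-dependent coefficients \cite{IK}. In our examples the rate is a positive constant and there are no dividends. Conditions for monotone boundaries in time-inhomogeneous problems with one stopping time are given in \cite{Mil}. We know of no earlier result on the number of boundaries of \eqref{eq:V} under non-constant volatility.

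Several of our tools are adapted from classical ones. Lemma \ref{lem:cross} is a version for value functions of the principle that a one-dimensional diffusion does not create sign changes; see \cite{KM}, \cite{Ang}, and \cite{Hob} for crossing arguments in option pricing. A counterpart of Lemma \ref{lem:swap} for optional rights appears in \cite{An2}. Lemma \ref{lem:stop} is a probabilistic form of the non-degeneracy estimate for obstacle problems \cite{Caf}. The chord operators of Section \ref{sec:local} are those of Chacon and Walsh \cite{CW}.

\subsection{Formulation of the problem}

Fix $r,K,\delta>0$, $n\ge2$ and $T>(n-1)\delta$, and put $T_j:=T-(j-1)\delta$. Let $\cV$ be the class of continuous functions $\sigma$ on $[0,T]\times(0,\infty)$ which lie between two positive constants and for which $x\mapsto x\sigma(t,x)$ is Lipschitz, uniformly in $t$. Stopping times refer to the augmented filtration of the Brownian motion $B$. For $\sigma\in\cV$ the gain from using the first right at once is
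\[
G^{(n)}(t,x):=(K-x)^++e^{-r\delta}\EE_{t,x}V^{(n-1)}(t+\delta,X_{t+\delta}).
\]
The $t$-sections of the continuation and stopping sets are
\[
C^{(n)}_t:=\{x>0:V^{(n)}(t,x)>G^{(n)}(t,x)\},\qquad D^{(n)}_t:=(0,\infty)\setminus C^{(n)}_t .
\]

We work with discounted quantities:
\[
Z_t:=e^{-rt}X_t,\qquad k(t):=Ke^{-rt},\qquad g(t,z):=(k(t)-z)^+ .
\]
From now on $\PP_{s,z}$ refers to $Z_s=z$. The process $Z$ is a positive martingale with moments of all orders. Solutions with ordered starting points stay ordered, and for $u>s$ the law of $Z_u$ charges $(0,y)$ and $(y,\infty)$ for every $y>0$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\EE\, g(\tau,Z_\tau)\le\EE\, g(\tau,Z_{\tau'})\qquad\text{for bounded stopping times }\tau\le\tau'.
\end{equation}

For $1\le j\le n$ and $a,s\in[0,T_j]$, the value of $j$ rights that become available at time $a$ is
\[
W^j_a(s,z):=\sup\Big\{\EE_{s,z}\sum_{i=1}^jg(\tau_i,Z_{\tau_i}):\ a\vee s\le\tau_1,\ \tau_i+\delta\le\tau_{i+1},\ \tau_j\le T\Big\}.
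\]
We set $W^0_a:=0$ for all $a$, and
\[
U^j:=W^j_0,\qquad R^j(s,z):=W^{j-1}_{s+\delta}(s,z).
\]
Then $x\in C^{(n)}_t$ if and only if $U^n>g+R^n$ at $(t,e^{-rt}x)$.

For $n\ge3$ define
\begin{equation}\label{eq:S}
S(\theta):=\sum_{j=2}^{n-1}\big(k(j\delta)-k(j\delta+\theta)\big)=Kq_n(1-e^{-r\theta}).
\end{equation}
A direct calculation from \eqref{eq:theta} gives $0<\theta_n<\delta$ and
\begin{equation}\label{eq:thr}
\theta\le\theta_n\quad\Longleftrightarrow\quad k(\theta)-k(\delta)\ge S(\theta).
\end{equation}

\subsection{Background material on the value functions}

The first lemma collects standard facts. Its proof is in the appendix.

\begin{lemma}\label{lem:basic}
Let $\sigma\in\cV$ and $1\le j\le n$.
\begin{itemize}
\item[(i)] $W^j_a(s,z)$ is bounded and jointly continuous in $(a,s,z)$. It is non-increasing and $j$-Lipschitz in $z$, and $0\le W^j_a-W^j_{a+h}\le jrKh$ for $0\le h\le T_j-a$.
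\item[(ii)] One has
\[
U^j(s,z)=\sup_{s\le\tau\le T_j}\EE_{s,z}(g+R^j)(\tau,Z_\tau),\qquad W^j_a(s,z)=\EE_{s,z}U^j(a\vee s,Z_{a\vee s}).
\]
The processes $W^j_a(u,Z_u)$ and $R^j(u,Z_u)$, $u\in[s,T_j]$, are supermartingales. The former is a martingale up to the first time $u\ge a\vee s$ at which $U^j=g+R^j$.
\item[(iii)] $0\le(U^j-g-R^j)(s,z)\le z$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:swap}
If $a\le b$, $a\le T_j$ and $b\le T_{j-1}$, then $(W^j_a-W^{j-1}_b)(u,Z_u)$, $u\in[s,T_j]$, is a supermartingale.
\end{lemma}

\begin{proof}
For $j=1$ this is part of Lemma \ref{lem:basic}. For $j\ge2$ it suffices, by the Markov property, to show that
\[
W^j_{a\vee u}(s,z)+W^{j-1}_b(s,z)\le W^j_a(s,z)+W^{j-1}_{b\vee u}(s,z),\qquad s\le u\le T_j .
\]
Let $(\tau_i)_{i\le j}$ and $(\rho_i)_{i<j}$ be admissible for the two terms on the left. Then
\[
(\tau_1\wedge\rho_1,\dots,\tau_{j-1}\wedge\rho_{j-1},\tau_j)\quad\text{and}\quad(\tau_1\vee\rho_1,\dots,\tau_{j-1}\vee\rho_{j-1})
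\]
are admissible for the two terms on the right, and the total payoff is unchanged.
\end{proof}

Approximate knowledge of $U^j$ does not by itself show that a point is in the stopping set. For that we use the next criterion, also proved in the appendix.

\begin{lemma}\label{lem:stop}
Let $0<\rho\le\frac12$, $t+\rho\le T_j$ and $\sigma\le\bar\sigma$ on $[t,t+\rho]\times(0,\infty)$.
\begin{itemize}
\item[(i)] For $z>0$ put $Q:=[t,t+\rho]\times[(1-\rho)z,(1+\rho)z]$ and $\zeta:=(t+\rho)\wedge\inf\{u\ge t:|Z_u-z|\ge\rho z\}$. Suppose that for some $\lambda>0$
\begin{equation}\label{eq:cost}
\EE_{t,z}(g+R^j)(\tau,Z_\tau)\le(g+R^j)(t,z)-\lambda\,\EE_{t,z}(\tau-t)
\end{equation}
for all stopping times $t\le\tau\le\zeta$, and that $\sup_Q(U^j-g-R^j)<\lambda\rho^2/(1+4\bar\sigma^2)$. Then immediate exercise is the only optimal action at $(t,z)$.
\item[(ii)] $U^j(t,z)=k(t)-z+R^j(t,z)$ whenever $z\le z_0:=\frac12k(T)\min\{1,r\rho^2/(1+4\bar\sigma^2)\}$.
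\end{itemize}
\end{lemma}

\section{Solution to the problem}

\subsection{Analysis of the contracts with two boundaries}\label{sec:pos}

We compare a holder who keeps the first right with one who uses it. The difference of their values is followed from one exercise date to the next.

\subsubsection{Propagation of sign changes}

Call $(z,z')$ a \emph{witness} for a function $\phi$ on $(0,\infty)$ if $\phi(z)\le0<\phi(z')$. The witness is \emph{rising} if $z<z'$ and \emph{falling} if $z'<z$, and we refer to this as its orientation.

\begin{lemma}\label{lem:cross}
Let $\Phi$ be continuous on $[s,\bar s]\times(0,\infty)$ and let $(z,z')$ be a witness for $\Phi(s,\cdot)$. Let $\cE,\cE'$ be closed subsets of this strip which contain $\{\bar s\}\times(0,\infty)$. Suppose that $\Phi(u,Z_u)$ is a supermartingale under $\PP_{s,z}$ up to the entry time of $(u,Z_u)$ into $\cE$, and a submartingale under $\PP_{s,z'}$ up to the entry time into $\cE'$.

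Then there are $u\in[s,\bar s]$ and a witness $(w,w')$ for $\Phi(u,\cdot)$, with the orientation of $(z,z')$, such that $(u,w)\in\cE$ or $(u,w')\in\cE'$.
\end{lemma}

\begin{proof}
Let $\tau,\tau'$ be the two entry times and let $\zeta$ be the first time that $\Phi(u,Z_u)\le0$. Since
\[
0<\Phi(s,z')\le\EE_{s,z'}\Phi(\tau'\wedge\zeta,Z_{\tau'\wedge\zeta}),
\]
the event $\{\tau'<\zeta\}$ has positive $\PP_{s,z'}$-probability. One trajectory in this event gives a deterministic continuous path $\gamma:[s,s_0]\to(0,\infty)$ such that $\gamma(s)=z'$, $(s_0,\gamma(s_0))\in\cE'$ and $\Phi(u,\gamma(u))>0$ on $[s,s_0]$.

Under $\PP_{s,z}$ set $\rho:=s_0\wedge\tau\wedge\inf\{u:Z_u=\gamma(u)\}$. Then $\EE_{s,z}\Phi(\rho,Z_\rho)\le0$, so $\Phi(\rho,Z_\rho)\le0$ on some trajectory. This trajectory does not meet $\gamma$ on $[s,\rho]$, and hence stays on the side where it started. On it $\rho=\tau$ or $\rho=s_0$. We take $(u,w,w')=(\rho,Z_\rho,\gamma(\rho))$.
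\end{proof}

\begin{prop}\label{prop:descent}
Let $\ell$ be an affine function of $z$, let $1\le j\le n$ and let $a\le T_j$.
\begin{itemize}
\item[(i)] Let $s\le a\le b\le a+\delta$ and $\Phi:=\ell+W^j_a-W^{j-1}_b$. If $\Phi(s,\cdot)$ has a witness, then for some $u\in[a,T_j]$ the functions $\Phi(u,\cdot)$ and
\begin{equation}\label{eq:d1}
\ell+g(u,\cdot)+W^{j-1}_{u+\delta}(u,\cdot)-W^{j-1}_{b\vee u}(u,\cdot)
\end{equation}
have a common witness of the same orientation.
\item[(ii)] Let $s\le b\le a\le b+\delta$ and $\Phi:=\ell+W^j_a-W^j_b$. Suppose that $\Phi(s,\cdot)$ has a witness and that $\ell$ has none of that orientation. Then for some $u\in[b,a]$ the functions $\Phi(u,\cdot)$ and
\begin{equation}\label{eq:d2}
\ell-g(u,\cdot)+W^j_a(u,\cdot)-W^{j-1}_{u+\delta}(u,\cdot)
\end{equation}
have a common witness of the same orientation.
\end{itemize}
\end{prop}

\begin{proof}
Note that $\ell(Z)$ is a martingale.

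(i) Use Lemma \ref{lem:cross} with $\bar s=T_j$, $\cE=\{T_j\}\times(0,\infty)$ and $\cE'=\{u\ge a,\ U^j=g+R^j\}$. Its hypotheses hold by Lemmas \ref{lem:swap} and \ref{lem:basic}(ii). As $\cE\subset\cE'$, we obtain $(u,w')\in\cE'$. The function \eqref{eq:d1} is at most $\Phi(u,\cdot)$, with equality at $w'$. Hence $(w,w')$ is a witness for it too.

(ii) Use Lemma \ref{lem:cross} with $\bar s=a$, $\cE'=\{a\}\times(0,\infty)$ and $\cE=\cE'\cup\{b\le u\le a,\ U^j=g+R^j\}$. Its hypotheses hold by Lemma \ref{lem:basic}(ii), since $W^j_a(u,Z_u)$ is a martingale on $[s,a]$. The case $u=a$ is excluded because $\Phi(a,\cdot)=\ell$. So $u\ge b$ and $U^j=g+R^j$ at $(u,w)$. The function \eqref{eq:d2} is at least $\Phi(u,\cdot)$, with equality at $w$. Hence $(w,w')$ is a witness for it too.
\end{proof}

\begin{remark}\label{rem:iterate}
Without the term $g$, the function \eqref{eq:d2} has the form required in (i), with $s=u$. Likewise \eqref{eq:d1} has the form required in (ii), with $s=u$ and $j-1$ in place of $j$, and it reduces to $\ell$ when $j=1$. So the two parts can be applied alternately for as long as $g(u,\cdot)$ vanishes at both points of each new witness. If this happens at every stage, then $\ell$ itself has a witness of the initial orientation.
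\end{remark}

\subsubsection{Geometry of the continuation and stopping sets}

\begin{theorem}\label{thm:two}
Let $\sigma\in\cV$, $n\ge2$ and $t\in[0,T_n)$.
\begin{itemize}
\item[(i)] There is $b^{(n)}(t)\in(0,K)$ such that $D^{(n)}_t\cap(0,K]=(0,b^{(n)}(t)]$.
\item[(ii)] If $n=2$, or if $n\ge3$ and $T_n-t\le\theta_n$, there is $c^{(n)}(t)\in(K,\infty]$ such that $C^{(n)}_t=(b^{(n)}(t),c^{(n)}(t))$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1}. The set $C^{(n)}_t$ is open, and it contains no small prices by Lemma \ref{lem:stop}(ii). We check that it contains $K$. Let $z=k(t)$. Using the first right at $t+h$ gives, by Lemma \ref{lem:basic},
\[
U^n(t,z)-R^n(t,z)\ge\EE_{t,z}(z-Z_{t+h})^+-nrKh=\tfrac12\EE_{t,z}|Z_{t+h}-z|-nrKh .
\]
The second moment of $Z_{t+h}-z$ is at least a positive multiple of $h$, and the fourth is $O(h^2)$. By H\"older's inequality the first absolute moment is at least a positive multiple of $\sqrt h$. So the right-hand side is positive for small $h$.

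\emph{Step 2}. We prove (i). Suppose that $z'<z\le k(t)$, where $(t,z')$ is a continuation point and $(t,z)$ is a stopping point. Put $\ell(y):=y-k(t)$. Then $(z,z')$ is a falling witness for $\ell+W^n_t(t,\cdot)-W^{n-1}_{t+\delta}(t,\cdot)$, whereas $\ell$ has no falling witness.

Apply the two parts of Proposition \ref{prop:descent} alternately, starting with (i). Let $(w,w')$ be the witness obtained at some stage, at a time $u\ge t$. After part (i), the difference of value functions in \eqref{eq:d1} is non-positive, so
\[
0<\ell(w')+g(u,w')=\big(w'\vee k(u)\big)-k(t).
\]
After part (ii) we have $0<\Phi(u,w')\le\ell(w')$. In both cases $w>w'>k(t)\ge k(u)$, so $g(u,\cdot)$ vanishes at $w$ and $w'$. Remark \ref{rem:iterate} gives a contradiction. With Step 1 this proves (i).

\emph{Step 3}. For (ii), suppose that $k(t)\le z<z'$, where $(t,z)$ is a stopping point and $(t,z')$ is a continuation point. Then $(z,z')$ is a rising witness for $W^n_t(t,\cdot)-W^{n-1}_{t+\delta}(t,\cdot)$. Proposition \ref{prop:descent}(i), with zero affine part, gives $u_0\in[t,T_n]$ and a rising witness $(w,w')$ for
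\[
g(u_0,\cdot)+W^{n-1}_{u_0+\delta}(u_0,\cdot)-W^{n-1}_{b}(u_0,\cdot),\qquad b:=(t+\delta)\vee u_0 .
\]
The difference of value functions is non-positive, so $w<w'<k(u_0)$. From now on let $\ell(y):=k(u_0)-y$, which has no rising witness. We have found a rising witness for
\begin{equation}\label{eq:first}
\ell+W^{n-1}_{u_0+\delta}(u_0,\cdot)-W^{n-1}_{b}(u_0,\cdot).
\end{equation}
If $n=2$, then $W^1_{u_0+\delta}(u_0,\cdot)$ is non-increasing and $W^1_b(u_0,\cdot)$ is $1$-Lipschitz. So \eqref{eq:first} is non-increasing, which is a contradiction.

\emph{Step 4}. Let $n\ge3$ and $\theta:=T_n-t\le\theta_n$. Since $\theta<\delta$, we have $b=t+\delta=T_{n-1}-\theta$ in \eqref{eq:first}. Apply the two parts of Proposition \ref{prop:descent} alternately to \eqref{eq:first}, starting with (ii). By induction, each function \eqref{eq:d1} or \eqref{eq:d2} that occurs has the form
\begin{equation}\label{eq:form}
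\ell\pm g(u,\cdot)+W^j_a(u,\cdot)-W^i_b(u,\cdot),
\end{equation}
with $i\le j$, $i\le n-2$, $t+\delta\le u\le T_{i+1}$ and $b\ge T_i-\theta$. We claim that
\begin{equation}\label{eq:loss}
W^j_a(u,y)-W^i_b(u,y)>-e^{-rt}S(\theta)\qquad\text{for all }y>0 .
\end{equation}
This is clear for $i=0$. Let $i\ge1$, so that $u<T$. In the problem $W^i_b$, the exercise made when $l$ rights remain takes place in $[T_l-\theta,T_l]$. Hence \eqref{eq:jensen} gives
\begin{align*}
W^i_b(u,y)&\le\sum_{l=1}^i\EE_{u,y}\big(k(T_l-\theta)-Z_{T_l}\big)^+\\
&<\sum_{l=1}^i\EE_{u,y}\,g(T_l,Z_{T_l})+\sum_{l=1}^{n-2}\big(k(T_l-\theta)-k(T_l)\big).
\end{align*}
The second inequality is strict because $\PP_{u,y}(Z_T>K)>0$. The first sum in the last line is at most $W^j_a(u,y)$, since exercise at $T_j,\dots,T_1$ is admissible. The second sum equals $e^{-rt}S(\theta)$, since $T_l-\theta=t+(n-l)\delta$. This proves \eqref{eq:loss}.

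Let $(w,w')$ be a rising witness for \eqref{eq:form}. Evaluating at $w$ and using \eqref{eq:loss}, $u_0\le t+\theta$ and \eqref{eq:thr}, we get
\[
w\vee k(u)=w+g(u,w)>k(u_0)-e^{-rt}S(\theta)\ge e^{-rt}\big(k(\theta)-S(\theta)\big)\ge k(t+\delta)\ge k(u).
\]
So $w'>w>k(u)$, and $g(u,\cdot)$ vanishes at both points. Remark \ref{rem:iterate} again gives a contradiction.
\end{proof}

\begin{remark}
Condition \eqref{eq:thr} compares two amounts of interest. A holder who waits, and then exercises in the money, receives the strike at least $\delta-\theta$ earlier than one who gave up the first right. This is worth at least $k(\theta)-k(\delta)$. The wait may also delay each of the last $n-2$ exercises by $\theta$, which costs at most $S(\theta)$.
\end{remark}

\subsection{Analysis of the contracts with arbitrarily many boundaries}\label{sec:neg}

In this section $n\ge3$, and $\cA,\cB$ are disjoint non-empty compact subsets of $(K,\infty)$. We say that $\sigma$ \emph{realises $(\cA,\cB)$ at time $t$} if $\cA\subset C^{(n)}_t$, $\cB\subset D^{(n)}_t$, and immediate exercise is the only optimal action at each point of $\{t\}\times\cB$.

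All the volatilities constructed below are defined for all real times. By a shift of time it is therefore enough to work at $t=0$, with
\begin{equation}\label{eq:short}
T=(n-1)\delta+\theta,\qquad0<\theta<\delta .
\end{equation}

\subsubsection{Reduction to finitely many exercise dates}

Fix dates $0<a_1<\dots<a_m\le\theta$. Let $\nu$ be a smooth function on $\mathbb R\times(0,\infty)$ which lies between two positive constants, with $z\nu(u,z)$ Lipschitz in $z$ uniformly in $u$. Let $\xi$ solve $d\xi_u=\nu(u,\xi_u)\xi_u\,dB_u$, write $(\cG_u)$ for its filtration, and put
\[
P_if(z):=\EE[f(\xi_i)\,|\,\xi_{i-1}=z],\qquad1\le i\le m+1 .
\]
We shall run $\xi$ on a clock which performs the transition $P_i$ just before $a_i$ for $i\le m$, performs $P_{m+1}$ between $\delta+\theta$ and $2\delta$, and is almost at rest otherwise.

For $a\in[0,\theta]$ define
\begin{equation}\label{eq:L}
\Lambda_a:=g(\delta+a,\cdot)+P_{m+1}\sum_{j=2}^{n-1}g(j\delta+a,\cdot),\qquad L_a:=\Lambda_0-\Lambda_a .
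\end{equation}
Thus $L_a(\xi_m)$ is the cost of delaying all the later rights by $a$. It is non-decreasing and Lipschitz in $a$. Set
\begin{equation}\label{eq:N}
\begin{gathered}
F_i:=g(a_i,\cdot)-P_{i+1}\cdots P_mL_{a_i}\quad(1\le i\le m),\\
N_m:=P_mF_m,\qquad N_i:=P_i(F_i\vee N_{i+1})\quad(1\le i<m),
\end{gathered}
\end{equation}
where an empty product is the identity. By backward induction,
\begin{equation}\label{eq:N1}
N_1(z)=\sup_\iota\EE\big[g(a_\iota,\xi_\iota)-L_{a_\iota}(\xi_m)\,\big|\,\xi_0=z\big].
\end{equation}
The supremum is over $(\cG_i)$-stopping times with values in $\{1,\dots,m\}$, and it is attained.

\begin{prop}\label{prop:real}
Assume \eqref{eq:short}, and suppose that $N_1>0$ on $\cA$ and $N_1<0$ on $\cB$. Then there is a smooth $v:\mathbb R\to\mathbb R$ with $v'>0$ such that
\[
\sigma(t,x):=\sqrt{v'(t)}\;\nu\big(v(t),e^{-rt}x\big)
\]
belongs to $\cV$ and realises $(\cA,\cB)$ at time $0$.
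\end{prop}

\begin{proof}
\emph{Step 1 -- The clock}. Put $a_0:=0$. For small $h>0$ choose a smooth $v$ with $v'>0$ such that
\begin{gather*}
v(a_i)=i-h\quad(0\le i\le m),\qquad v(a_{i+1}-h)=i\quad(0\le i<m),\\
v(\delta+\theta)=m,\qquad v(2\delta)=m+1-h,\qquad v(T)=m+1,
\end{gather*}
and $v'\le1$ on $[0,a_1/2]\cup[\delta,\delta+\theta]$. Then $\sigma\in\cV$, and we may take $Z_t=\xi_{v(t)}$ with filtration $(\cG_{v(t)})$.

Start $Z$ from $(s,z)$ with $s\le a_1-h$, so that $\xi$ starts at the time $v(s)\in[-h,0]$. Let $\omega_h$ be the largest oscillation of $\xi$ over subintervals of $[v(s),m+1]$ of length $h$. By Kolmogorov's continuity estimate, $\EE\,\omega_h\to0$ as $h\to0$, uniformly in $s$ and for $z$ in compact sets. The terms $o(1)$ below are uniform in the same sense.

If the first right is used at $\tau\in[s,\theta]$, then exercise number $j+1$ takes place in $[j\delta+\tau,j\delta+\theta]$. On that interval $Z$ is within $\omega_h$ of $\xi_m$ if $j=1$, and of $\xi_{m+1}$ if $j\ge2$. Up to an error of $n\omega_h$, the sum of the later payoffs is therefore at most
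\[
g(\delta+\tau,\xi_m)+\sum_{j=2}^{n-1}g(j\delta+\tau,\xi_{m+1}).
\]
Exercising as early as possible attains this sum up to the same error. Since $v(\tau)<m$, its expectation is $\EE\Lambda_\tau(\xi_m)$. With $\Gamma_s:=P_1\cdots P_m\Lambda_s$, which is Lipschitz in $(s,z)$, we obtain
\begin{equation}\label{eq:approx}
R^n(s,z)=\Gamma_s(z)+o(1),\qquad U^n(s,z)=\sup_{s\le\tau\le\theta}\EE\big[g(\tau,Z_\tau)+\Lambda_\tau(\xi_m)\big]+o(1).
\end{equation}

\emph{Step 2 -- The set $\cA$}. Start $Z$ from $(a_1-h,z)$, so that $\xi_0=z$, and let $\iota$ be optimal in \eqref{eq:N1}. Let $\iota_h$ be the first $i$ with $\PP(\iota=i\,|\,\cG_{i-h})>\frac12$, or $m$ if there is none. Brownian martingales are continuous, so $\PP(\iota_h=\iota)\to1$. Moreover $a_{\iota_h}$ is a stopping time for $Z$. Using it in \eqref{eq:approx} gives
\[
\liminf_{h\to0}U^n(a_1-h,z)\ge\Gamma_0(z)+N_1(z).
\]
This holds uniformly on $\cA$, because the functions involved are Lipschitz uniformly in $h$. By Lemma \ref{lem:basic} we also have $U^n(0,z)\ge U^n(a_1-h,z)-n\EE\,\omega_h$. Thus $U^n(0,\cdot)-R^n(0,\cdot)\ge N_1-o(1)$ on $\cA$. Since $g(0,\cdot)=0$ there, $\cA\subset C^{(n)}_0$ for small $h$.

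\emph{Step 3 -- An upper bound}. Given $\tau$ in \eqref{eq:approx}, let $\iota$ be the number of $i\in\{1,\dots,m\}$ with $a_i-h<\tau$. For $i<m$ we have $\{\iota\le i\}=\{v(\tau)\le i\}\in\cG_i$. So $\iota$ is a stopping time and $v(\tau)\le\iota$. As in \eqref{eq:jensen}, $\EE g(\tau,Z_\tau)\le\EE g(\tau,\xi_\iota)$.

On $\{\iota=0\}$ we use $\tau\ge s$, and on $\{\iota\ge1\}$ we use $\tau>a_\iota-h$. Conditioning on $\cG_0$, applying \eqref{eq:N1} and recalling that $|\xi_0-z|\le\omega_h$, we find
\begin{equation}\label{eq:upper}
U^n(s,z)\le\max\{g(s,z)+\Gamma_s(z),\ \Gamma_0(z)+N_1(z)\}+o(1).
\end{equation}
Choose $0<\rho\le\frac12\min\{1,a_1\}$, independent of $h$, so small that $z>K$ and $\Gamma_0(z)+N_1(z)<\Gamma_s(z)$ on all the boxes
\[
Q_x:=[0,\rho]\times[(1-\rho)x,(1+\rho)x],\qquad x\in\cB .
\]
On these boxes $g=0$. By \eqref{eq:approx} and \eqref{eq:upper}, $U^n-R^n\to0$ uniformly on them.

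\emph{Step 4 -- The set $\cB$}. We have $\sigma\le\bar\sigma:=\sup\nu$ at all times in $[0,\rho]\cup[\delta,\delta+2\rho]$. By Step 3 and Lemma \ref{lem:stop}(i), it remains to prove \eqref{eq:cost} at $(0,x)$, for $j=n$, with $\lambda$ independent of $x\in\cB$ and of small $h$.

Since $\delta+2\rho\le T_{n-1}$, Lemma \ref{lem:stop}(ii) gives $z_0>0$, independent of $h$, such that
\begin{equation}\label{eq:deep}
U^{n-1}(u,z)=k(u)-z+R^{n-1}(u,z)\qquad\text{on }[\delta,\delta+\rho]\times(0,z_0].
\end{equation}
Let $\chi:=\inf\{u\ge\delta:Z_u\ge z_0\}$ and $\bar z:=4\max\cB$. For $(s,z)\in Q_x$, Markov's inequality gives $\PP_{s,z}(\xi_0\le\bar z)\ge\frac12$. Since solutions stay ordered,
\[
\PP_{s,z}(\chi>\delta+\rho)\ge\tfrac12\PP(\xi_m<z_0/2\,|\,\xi_0=\bar z)-\PP_{s,z}(\omega_h\ge z_0/2)\ge p_0
\]
for some constant $p_0>0$ and all small $h$.

Let $\tau\le\zeta$ be as in \eqref{eq:cost} and put $\tau':=(\tau+\delta)\wedge\chi$. By Lemma \ref{lem:basic}(ii) and \eqref{eq:deep},
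\begin{align*}
\EE_{0,x}R^n(\tau,Z_\tau)&=\EE_{0,x}U^{n-1}(\tau+\delta,Z_{\tau+\delta})\le\EE_{0,x}U^{n-1}(\tau',Z_{\tau'})\\
&\le\EE_{0,x}U^{n-1}(\delta,Z_\delta)-\EE_{0,x}\big[k(\delta)-k(\tau')\big]\\
&\le R^n(0,x)-rk(T)\,\EE_{0,x}\big[\tau\,\mathbf 1_{\{\chi>\delta+\rho\}}\big].
\end{align*}
The strong Markov property at $\tau$ now gives \eqref{eq:cost} with $\lambda=rk(T)p_0$.
\end{proof}

\subsubsection{Sharpness of the threshold}\label{sec:local}

For $0<\alpha<\beta<\infty$ let $H_{\alpha,\beta}f$ be the function which equals $f$ outside $(\alpha,\beta)$ and is affine on $[\alpha,\beta]$. This \emph{chord operator} is the transition operator of a continuous martingale run until it leaves $(\alpha,\beta)$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:chord}
Assume \eqref{eq:short}. Let each of $P_1,\dots,P_{m+1}$ be a finite product of chord operators, and define $N_1$ by \eqref{eq:L}--\eqref{eq:N}. If $N_1>0$ on $\cA$ and $N_1<0$ on $\cB$, then some smooth $\sigma\in\cV$ realises $(\cA,\cB)$ at time $0$.
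\end{lemma}

When $\theta>\theta_n$ we can make the net gain from waiting exactly zero at the price $k(\delta)$ and negative on both sides of it. A slightly earlier exercise date turns this value positive, and a little diffusion turns it negative. Chords then carry either sign to any prescribed distance above the strike.

\begin{theorem}\label{thm:local}
Let $n\ge3$ and let $t\ge0$ satisfy $\theta_n<T_n-t<\delta$. For all disjoint non-empty compact sets $\cA,\cB\subset(K,\infty)$ there is a $C^\infty$ volatility $\sigma\in\cV$ which realises $(\cA,\cB)$ at time $t$.
\end{theorem}

\begin{proof}
We take $t=0$ and $\theta=T_n$, and verify the hypothesis of Lemma \ref{lem:chord}.

\emph{Step 1 -- A point of indifference}. Put $p:=k(\delta)$ and fix $\alpha\in(0,k(T))$. By \eqref{eq:thr} we can choose $M>\max(\cA\cup\cB)$ so large that $k(\theta)-p<S(\theta)(M-p)/(M-\alpha)$. The opposite inequality holds when $\theta$ is replaced by $0$. So there is $a_*\in(0,\theta)$ with
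\[
k(a_*)-p=\mu(M-p),\qquad\mu:=S(a_*)/(M-\alpha)>0 .
\]
Let $P_{m+1}:=H_{\alpha,M}$, where $m$ is fixed in Step 2. Write $L:=L_{a_*}$ and $F:=g(a_*,\cdot)-L$. By \eqref{eq:S} and \eqref{eq:L},
\[
L(z)=(p-z)^+-\big(k(\delta+a_*)-z\big)^++\mu(M-z),\qquad z\in[\alpha,M].
\]
Thus $L$ is affine on $[p,M]$, and
\begin{equation}\label{eq:F}
F(z)=-\mu(p-z)\ \text{ on }[k(\delta+a_*),p],\qquad F(z)=-\mu(M-z)\ \text{ on }[K,M].
\end{equation}
On $[p,M]$ the function $F$ is convex and vanishes at both ends. Set $a_m:=a_*$ and $P_m:=H_{p,M}$. Then $N_m=F$ outside $(p,M)$, $N_m=0$ on $[p,M]$, and $F\le N_m$ everywhere.

\emph{Step 2 -- The earlier dates}. Choose $K=\beta_0<\beta_1<\dots<\beta_{m-1}<M$ outside $\cA\cup\cB$, with $\beta_{m-1}>\max(\cA\cup\cB)$, so that each compact set
\[
E_i:=(\cA\cup\cB)\cap(\beta_{i-1},\beta_i),\qquad1\le i<m,
\]
is non-empty and is contained in $\cA$ or in $\cB$. This is possible because $\cA$ and $\cB$ are a positive distance apart. For small $\eps>0$ and $1\le i<m$ define
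\[
\begin{array}{lll}
a_i:=a_*-\eps^i,&P_i:=H_{p,\beta_i}&\text{if }E_i\subset\cA,\\[4pt]
a_i:=a_*-2\eps^{i+1},\quad&P_i:=H_{p,\beta_i}H_{p-\eps^i,\,p+\eps^i}\quad&\text{if }E_i\subset\cB .
\end{array}
\]
Then $0<a_1<\dots<a_m<\theta$.

Let $\|\cdot\|$ be the supremum norm, for which chord operators are contractions. The functions $L$ and $N_m$ are Lipschitz, do not depend on $\eps$, and are fixed by $H_{p,\beta}$ for $\beta\le M$. So $P_i$ moves each of them by $O(\eps^i)$. It follows that $\|P_{i+1}\cdots P_mL-L\|=O(\eps^{i+1})$, and hence
\begin{equation}\label{eq:Fi}
\|F_i-F\|=O(a_*-a_i)+O(\eps^{i+1}).
\end{equation}
Since $F\vee N_m=N_m$, backward induction in \eqref{eq:N} gives
\begin{equation}\label{eq:Ni}
\|N_i-N_m\|=O(\eps^i),\qquad1\le i\le m .
\end{equation}
On $[K,\beta_{m-1}]$ we have $N_m=0$, while $F$ is bounded above by a negative constant. So for small $\eps$
\begin{equation}\label{eq:far}
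F_i\vee N_{i+1}=N_{i+1}=O(\eps^{i+1})\qquad\text{on }[K,\beta_{m-1}].
\end{equation}

\emph{Step 3 -- The signs}. Suppose that $E_i\subset\cA$. Using $L_{a_i}\le L$ and $F(p)=0$, we get
\[
N_i(p)\ge F_i(p)\ge k(a_i)-k(a_*)-O(\eps^{i+1})\ge rk(T)\eps^i-O(\eps^{i+1}).
\]
Suppose that $E_i\subset\cB$. Then $\|F_i\vee N_{i+1}-N_m\|=O(\eps^{i+1})$ by \eqref{eq:Fi} and \eqref{eq:Ni}. Hence \eqref{eq:F} gives
\[
N_i(p)=\tfrac12\big(N_m(p-\eps^i)+N_m(p+\eps^i)\big)+O(\eps^{i+1})=-\tfrac12\mu\eps^i+O(\eps^{i+1}).
\]

In both cases $N_i$ is affine on $[p,\beta_i]$, and $N_i(\beta_i)=O(\eps^{i+1})$ by \eqref{eq:far}. The set $E_i$ is a fixed compact subset of $(p,\beta_i)$. So for small $\eps$ the function $N_i$ is positive on $E_i$ in the first case and negative on $E_i$ in the second.

Finally, \eqref{eq:far} shows that $N_l=N_{l+1}$ on $[\beta_l,\beta_{m-1}]$ for every $l<m$. Therefore $N_1=N_i$ on $E_i$, and Lemma \ref{lem:chord} applies.
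\end{proof}

\begin{coroll}\label{cor:iff}
Let $n\ge2$ and $T>(n-1)\delta$. The following are equivalent.
\begin{itemize}
\item[(a)] $C^{(n)}_t$ is an interval for all $\sigma\in\cV$ and all $t\in[0,T_n)$.
\item[(b)] The number of connected components of $C^{(n)}_t$ is bounded over all smooth $\sigma\in\cV$ and all $t\in[0,T_n)$.
\item[(c)] Either $n=2$, or $n\ge3$ and $T\le(n-1)\delta+\theta_n$.
\end{itemize}
\end{coroll}

\begin{proof}
Theorem \ref{thm:two} shows that (c) implies (a), and (a) clearly implies (b). If (c) fails, then $n\ge3$ and some $t\ge0$ has slack in $(\theta_n,\delta)$. Apply Theorem \ref{thm:local} to two interlacing finite sets of arbitrary size. Distinct points of $\cA$ then lie in distinct components of $C^{(n)}_t$, so (b) fails.
\end{proof}

\subsubsection{Volatility depending on time only}

Chords use the dependence of $\sigma$ on the price. Without it we rely on Gaussian tails. Each date $a_i$, $i<m$, will make waiting worthwhile on one short interval of initial prices.

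\begin{theorem}\label{thm:time}
Let $n\ge3$ and $T\ge n\delta$. For all disjoint non-empty compact sets $\cA,\cB\subset(K,\infty)$ there are $t\in(T-n\delta,T_n)$ and a $C^\infty$ function $\sigma:[0,T]\to(0,\infty)$ of time only which realises $(\cA,\cB)$ at time $t$.
\end{theorem}

\begin{proof}
Every slack $\theta\in(0,\delta)$ occurs at some $t\in(T-n\delta,T_n)$. So it is enough to verify the hypothesis of Proposition \ref{prop:real} for one such $\theta$, with $\nu$ independent of $z$. We use the coordinate $y:=\ln(\xi_0/k(\delta))$ and write $\cA',\cB'\subset(0,\infty)$ for the images of $\cA,\cB$.

\emph{Step 1 -- The exponents}. For $d,y_0>0$ put $s(y_0):=(y_0+d)/(y_0+2d)\in(0,1)$ and
\begin{equation}\label{eq:I}
I(y;y_0):=\frac{(y+d)^2}{2s(y_0)}+\frac{d^2}{2(1-s(y_0))}=\frac{(y+2d)^2}{2}+\frac{d\,(y-y_0)^2}{2(y_0+d)} .
\end{equation}
The sets $\cA'$ and $\cB'$ are a positive distance apart. So we can fix $d<r\delta/2$ so close to $r\delta/2$ that $I(y;y_0)>(y+r\delta)^2/2$ for all $y\in\cB'$ and $y_0\in\cA'$. Next fix $\eta>0$ so small that
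\[
J(y):=\frac{(y+r\delta)^2}{2(1+\eta)}
\]
exceeds $(y+2d)^2/2=I(y;y)$ on $\cA'$. The open sets $\{y:I(y;y_0)<J(y)\}$, $y_0\in\cA'$, cover $\cA'$. Hence there are $y_1<\dots<y_{m-1}$ in $\cA'$ such that
\begin{equation}\label{eq:sep}
\min_{i<m}I(\cdot\,;y_i)<J\ \text{ on }\cA',\qquad\min_{i<m}I(\cdot\,;y_i)>J\ \text{ on }\cB'.
\end{equation}

\emph{Step 2 -- The model}. Put $s_i:=s(y_i)$ for $i<m$, $s_m:=1$ and $s_{m+1}:=1+\eta$. These numbers increase strictly. For $\eps>0$ choose a smooth $\nu=\nu(u)$, lying between two positive constants, with $\int_0^i\nu^2(u)\,du=\eps s_i$ for $1\le i\le m+1$. Then $\ln(\xi_i/k(\delta))$ is normal with mean $y-\eps s_i/2$ and variance $\eps s_i$.

We say that a positive quantity \emph{has exponent} $I$ if $\eps$ times its logarithm tends to $-I$ as $\eps\to0$, uniformly for $y\in\cA'\cup\cB'$. All the exponents below come from the usual Gaussian tail bounds.

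Let $z_*:=k(\delta)e^{-d}$. For $i<m$ consider the call price
\[
\pi_i(z):=\EE\big[(\xi_m-k(\delta))^+\,\big|\,\xi_i=z\big].
\]
The number $\pi_i(z_*)$ has exponent $d^2/(2(1-s_i))$. Define the dates by
\[
k(a_i)=k(\delta)+\pi_i(z_*)\quad(i<m),\qquad k(a_m)=k(\delta)+e^{-1/\eps^2},
\]
and set $\theta:=a_m$. For small $\eps$ we have $0<a_1<\dots<a_m<\delta$, and $a_1\to\delta$ as $\eps\to0$.

\emph{Step 3 -- The cost of waiting}. For $i\le m$ put
\[
\phi_i(z):=g(a_i,z)-\EE[g(\delta,\xi_m)\,|\,\xi_i=z].
\]
By \eqref{eq:L} and \eqref{eq:N1},
\[
N_1=\sup_\iota\EE\big[\phi_\iota(\xi_\iota)+\Delta_\iota\big]-\EE\,g(2\delta,\xi_{m+1}),
\]
where
\[
\Delta_i:=g(\delta+a_i,\xi_m)+\sum_{j=2}^{n-1}g(j\delta+a_i,\xi_{m+1})-\sum_{j=3}^{n-1}g(j\delta,\xi_{m+1}).
\]
Since $a_1\le a_i<\delta$,
\[
0\le\Delta_i\le K\mathbf 1_{\{\xi_m<k(\delta+a_1)\}}+nK\mathbf 1_{\{\xi_{m+1}<k(2\delta+a_1)\}} .
\]
The probabilities of these two events have exponents $(y+r\delta)^2/2$ and $(y+2r\delta)^2/(2(1+\eta))$. Both exceed $J(y)$, which is the exponent of $\EE\,g(2\delta,\xi_{m+1})$. Hence
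\begin{equation}\label{eq:split}
N_1=\sup_\iota\EE\,\phi_\iota(\xi_\iota)-(1+o(1))\,\EE\,g(2\delta,\xi_{m+1}).
\end{equation}

\emph{Step 4 -- The gain from waiting}. We have $0\le\phi_m\le e^{-1/\eps^2}$. For $i<m$, one admissible rule stops at $i$ if $\phi_i(\xi_i)>0$ and at $m$ otherwise. Therefore
\begin{equation}\label{eq:sand}
\max_{i<m}\EE\,\phi_i^+(\xi_i)\le\sup_\iota\EE\,\phi_\iota(\xi_\iota)\le\sum_{i<m}\EE\,\phi_i^+(\xi_i)+e^{-1/\eps^2}.
\end{equation}
Let $i<m$. For $z\le k(a_i)$, put--call parity gives $\phi_i(z)=\pi_i(z_*)-\pi_i(z)$. For $z>k(a_i)$ we have $\phi_i(z)<0$. The function $\pi_i$ is increasing and convex with $\pi_i(0+)=0$, so $\pi_i(z)\le e^{-\eps}\pi_i(z_*)$ for $z\le e^{-\eps}z_*$. It follows that
\[
(1-e^{-\eps})\,\pi_i(z_*)\,\PP(\xi_i\le e^{-\eps}z_*)\le\EE\,\phi_i^+(\xi_i)\le\pi_i(z_*)\,\PP(\xi_i\le z_*).
\]
Both bounds have exponent $I(y;y_i)$, by the first expression in \eqref{eq:I}.

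By \eqref{eq:sand}, the first term in \eqref{eq:split} has exponent $\min_iI(y;y_i)$. The term subtracted from it has exponent $J(y)$. So \eqref{eq:sep} gives $N_1>0$ on $\cA$ and $N_1<0$ on $\cB$ for small $\eps$. We fix such an $\eps$ and apply Proposition \ref{prop:real}.
\end{proof}

\begin{remark}
\textbf{1.} As $r\delta\to0$ one has $\theta_n/\delta\to1/(n-1)$. Figure 4 of \cite{DK} uses $r=0.05$, $\delta=1$ month and $T=6$ months. For these values $\theta_3$ is about half a month, and Theorem \ref{thm:time} applies to both contracts with $n\ge3$ drawn there.

\textbf{2.} For volatilities that depend on time only and $n\ge3$, our results leave open the maturities with $(n-1)\delta+\theta_n<T<n\delta$.
\end{remark}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Clearly $0\le W^j_a\le jK$. For $z<z'$, the difference of the solutions started from $z'$ and $z$ is a non-negative martingale with mean $z'-z$. This gives monotonicity and the Lipschitz bound in $z$.

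If $(\tau_i)$ is admissible for $W^j_a$, then $\tau_i':=\tau_i\vee(a+h+(i-1)\delta)$ is admissible for $W^j_{a+h}$, and $0\le\tau'_i-\tau_i\le h$. By \eqref{eq:jensen} each expected payoff falls by at most $rKh$. This gives the estimate in $a$.

The two identities in (ii) are the reduction of \cite[Thm.~2.1]{CT}, in the form of \cite[Lemma 3.1]{DK}. They follow by induction on $j$. Conditioning at $\tau_1+\delta$ turns the problem into a single stopping problem with the bounded continuous gain $g+R^j$. By the standard theory \cite[Sec.~2]{PS}, its value process is a supermartingale, and a martingale up to the first time it meets the gain, which is optimal.

For $s\le s'\le T_j$ the second identity gives $\EE_{s,z}W^j_a(s',Z_{s'})=W^j_{a\vee s'}(s,z)$. Hence
\[
|W^j_a(s,z)-W^j_a(s',z)|\le jrK(s'-s)+j\,\EE_{s,z}|Z_{s'}-z| .
\]
This proves joint continuity and closes the induction. In the same way,
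\[
\EE_{s,z}R^j(s',Z_{s'})=W^{j-1}_{s'+\delta}(s,z)\le R^j(s,z),
\]
so $R^j(u,Z_u)$ is a supermartingale. It follows that $U^j(s,z)\le k(s)+R^j(s,z)$. Since $g(s,z)\ge k(s)-z$, we obtain (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stop}]
(i) Put $\eta:=\sup_Q(U^j-g-R^j)$. Let $\tau_0\in[t,T_j]$ be a stopping time and let $\tau:=\tau_0\wedge\zeta$. On $\{\tau=\zeta\}$ either $\tau-t=\rho$ or $|Z_\tau-z|=\rho z$. So
\[
\PP(\tau=\zeta)\le\frac{\EE(\tau-t)}{\rho}+\frac{\EE(Z_\tau-z)^2}{\rho^2z^2}\le\frac{1+4\bar\sigma^2}{\rho^2}\,\EE(\tau-t).
\]
By the supermartingale property of $U^j$ and by \eqref{eq:cost},
\begin{align*}
\EE(g+R^j)(\tau_0,Z_{\tau_0})&\le\EE(g+R^j)(\tau,Z_\tau)+\eta\,\PP(\tau=\zeta)\\
&\le(g+R^j)(t,z)-\Big(\lambda-\eta\,\frac{1+4\bar\sigma^2}{\rho^2}\Big)\EE(\tau-t).
\end{align*}
The bracket is positive and $\zeta>t$. So $\tau_0$ is strictly worse than immediate exercise unless $\tau_0=t$ almost surely.

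(ii) If $z\le z_0$, then $g(u,y)=k(u)-y$ on $Q$. Since $R^j(u,Z_u)$ is a supermartingale, \eqref{eq:cost} holds with $\lambda=rk(T)$. By Lemma \ref{lem:basic}(iii), $\eta\le\frac32z_0<\lambda\rho^2/(1+4\bar\sigma^2)$. So part (i) applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chord}]
Let $\psi\ge0$ be smooth and positive exactly on $(\alpha,\beta)$, and let $(\Pi_\lambda)_{\lambda\ge0}$ be the semigroup of $d\xi=\psi(\xi)\xi\,dB$. Started outside $(\alpha,\beta)$, this process is constant. Started inside, it is a bounded martingale, so it converges and has finite total quadratic variation. Its limit is therefore $\alpha$ or $\beta$. Thus $\Pi_\lambda f\to H_{\alpha,\beta}f$ pointwise as $\lambda\to\infty$, for bounded Lipschitz $f$.

List the chord factors of $P_1\cdots P_{m+1}$ from left to right and choose such a function $\psi_l$ for each. Choose smooth functions $\varphi_l\ge0$ with $\int\varphi_l^2=1$ and with disjoint supports in the same order. Those belonging to $P_i$ are supported in $(i-1,i)$. Put
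\[
\nu(u,z):=\eta+\sqrt\lambda\sum_l\varphi_l(u)\psi_l(z).
\]
For $\eta>0$ this function is admissible in Proposition \ref{prop:real}. For $\eta=0$, its transition operator over $[i-1,i]$ is the product of the corresponding operators $\Pi_\lambda$. For fixed $\lambda$, the solutions converge in $L^2$ as $\eta\to0$, by the stability of equations with Lipschitz coefficients.

All the operators involved come from martingales whose paths stay ordered, so they increase neither supremum norms nor Lipschitz constants. Started from $z$, their kernels give mass at most $z/y$ to $(y,\infty)$. Also, pointwise convergence of functions with a common Lipschitz constant is uniform on bounded sets. Hence limits pass through the finitely many products and maxima in \eqref{eq:L}--\eqref{eq:N}.

Letting first $\eta\to0$ and then $\lambda\to\infty$, the function $N_1$ built from $\nu$ converges to the given $N_1$ uniformly on $\cA\cup\cB$. For suitable $\lambda$ and $\eta>0$ it has the required signs, and Proposition \ref{prop:real} applies.
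\end{proof}

\end{document}
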